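# Trading robustness for performance in time-invariant model matching: constraint removal with a logarithmic loss

Claude

*Autonomous unpublished manuscript*

**Abstract—** Discarding sampled constraints is a statistically safe way to exchange robustness for performance, but choosing the best ones to discard is a hard combinatorial problem. We give a removal rule with a performance guarantee for time-invariant model matching. The design consists of $p$ causal transfer functions of unrestricted order, the plant data have finite impulse response, and each cost is a positive definite quadratic form or a maximum of such forms. Suppose that some controller has cost at most $q$ on all but $k^*$ sampled plants, and at most $Rq$ on the others. Then, for every $\eta\in(0,1)$, the rule reaches cost $q/(1-\eta)$ within $O(p\,\eta^{-1}\log(2/\eta)\log R)\,k^*$ removals. Each removal takes one semidefinite program, one spectral factorization and a frequency integral per plant. The factor does not depend on the order of the plants, and it carries over to chance-constrained design. For maxima of quadratic forms, fixed $p$, $\eta\le1/2$ and sufficiently large fixed $R$, achieving the factor $p\log R/(30\eta)$ is NP-hard.

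## I. INTRODUCTION

A controller that may fail on a few plants can perform far better than one that must serve them all. Campi and Garatti [1] identified the absence of tractable algorithms as the main obstacle to exploiting this fact, and proposed to sample plants and discard some of them. Their violation theorem holds for every removal rule. Their comparison with the chance-constrained optimum, however, needs optimal removal, for which the known algorithms are exponential [1, Remark 3], [4].

This paper supplies a tractable rule with a performance guarantee for the class of problems to which the motivating example of [1] belongs. The property that makes this possible is time invariance.

### A. Time-invariant robust programs

Let $z$ be the unit delay and let $\int$ denote the average over the unit circle $\mathbb T$. Logarithms are natural. A *controller* is a series $C(z)=\sum_{t\ge0}c_tz^t$ with $c_t\in\mathbb R^p$ and $\sum|c_t|^2<\infty$. Put $v=[C;1]$. For a real symmetric matrix $H$ of size $(n+1)(p+1)$, define
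$$\Pi_H=Z^*HZ,\qquad Z(z)=[I;zI;\dots;z^nI].$$
The cost of $C$ on the plant $\delta\in\Delta$ is
$$\ell_\delta(C)=\max_{H\in\mathcal H_\delta}\int v^*\Pi_Hv. \tag{1}$$
Throughout, $\mathcal H_\delta$ is a compact convex set of positive definite matrices, described by LMIs.

If $M(z)=\sum_{j=0}^nM_jz^j$ and $\mathbf M=[M_0\cdots M_n]$, then $\|Mv\|_2^2=\int v^*\Pi_Hv$ for $H=\operatorname{Re}\mathbf M^*\mathbf M$. Thus (1) covers the squared 2-norm of any error that is affine in $C$ with finite impulse response (FIR) coefficients, as well as the worst of several such norms. Definiteness is obtained by adding a control penalty $\varepsilon_0\|v\|_2^2$, where $\varepsilon_0>0$ is arbitrary.

*Example 1 (feed-forward compensation):* For FIR plants $P_\delta$, take
$$\ell_\delta(C)=\|P_\delta C-1\|_2^2+\varepsilon_0\|v\|_2^2 .$$
A stable rational plant can be truncated, because an error $\zeta$ in the $\infty$-norm of $P_\delta$ changes $\sqrt{\ell_\delta}$ by a relative amount at most $\zeta/\sqrt{\varepsilon_0}$. The plants $1/(1+\delta z)$ of [1] are a special case. Lightly damped plants require a large $n$.

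*Example 2 ($H_\infty$ model matching):* Let $C$ list the entries of a transfer matrix $Q$, and consider $\|T_{1,\delta}-T_{2,\delta}QT_{3,\delta}\|_\infty^2$ with FIR data. Appendix E gives a cost of type (1) that replaces this one with arbitrarily small loss, provided that the comparison is with FIR controllers of prescribed length and bounded energy.

### B. Randomized approach

Take plants $\delta^{(1)},\dots,\delta^{(N)}$, with costs $\ell_1,\dots,\ell_N$. For a nonempty set $I$ of retained indices, the randomized program is
$$\mathrm{RP}(I):\qquad J(I)=\min_C\ \max_{i\in I}\ \ell_i(C).$$
Although the order of $C$ is free, this is a semidefinite program whose decision variable has dimension at most
$$d=p(p+1)(n+1)+1,$$
and it returns a stable rational controller (Appendix A).

We compare a removal rule with a *benchmark*, that is, a controller $C$ satisfying
$$\ell_i(C)\le q\ \text{ for all but }k^*\text{ indices},\qquad \ell_i(C)\le Rq\ \text{ for all }i, \tag{2}$$
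where $q>0$ and $R\ge1$. The question is how many removals the rule needs to bring its cost close to $q$.

Greedy and multiplier-based rules are discussed in [1]–[3], without a guarantee of this kind. Two other known methods give elementary bounds.

- Removing a whole support set at each stage, as in [5], takes at most $dk^*$ removals. Indeed, while the cost exceeds $q$, each such set contains an exception of the benchmark.
- Convex surrogates for the number of violations [6], [7] lose a power of $R$. Minimizing $\sum_i(\sqrt{\ell_i/q}-1)^+$ leaves at most $2k^*\sqrt R/\eta$ costs above $q/(1-\eta)$.

Rescaling the scenarios can tighten such surrogates, but finding the best scaling is NP-hard [8]. Constant-factor bicriteria guarantees are known for covering constraints [9], a structure that (1) does not have. To our knowledge, the bound proved here is the first for (1) that is independent of $n$ and logarithmic in $R$.

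Several ingredients are borrowed. The charging scheme is the vertex cover argument of [10]. Leverage is a classical diagnostic [11], and score-based filtering is used in robust statistics [12]. Wiener design for an average of plants appears in [13]. The main new step is Lemma 2, a Szegő-type inequality for a general anticausal target. Its proof uses the Green's formula technique of Wolff and Uchiyama for the corona problem [14], [15].

## II. PERFORMANCE RESULTS

We first give each retained plant a score. By the minimax theorem, $\mathrm{RP}(I)$ has multipliers $\lambda_i\ge0$, $\sum_{i\in I}\lambda_i=1$, and matrices $H_i\in\mathcal H_{\delta^{(i)}}$ such that
$$J(I)=F:=\min_C\int v^*\Pi v,\qquad \Pi=\sum_{i\in I}\Pi_i,\qquad \Pi_i=\lambda_i\Pi_{H_i}.$$
The *leverage* of plant $i$ at a point of $\mathbb T$ is
$$\kappa_i=\operatorname{tr}(\Pi^{-1}\Pi_i).$$
Extend $\kappa_i$ harmonically to the unit disc $\mathbb D$. Then $\kappa_i\ge0$ and $\sum_i\kappa_i=p+1$ on $\overline{\mathbb D}$.

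Write $\Pi=\begin{bmatrix}W&y\\y^*&y_0\end{bmatrix}$, with $W$ of size $p$. Since $W\succ0$ on $\mathbb T$, the matrix Fejér–Riesz theorem gives $W=O^*O$, where $O$ is a real polynomial matrix invertible on $\overline{\mathbb D}$. On $\mathbb T$, set
$$(O^*)^{-1}y=f_0+\bar g,\qquad \rho=y_0-y^*W^{-1}y>0.$$
Here $f_0$ and $g$ are real rational vector functions analytic on $\overline{\mathbb D}$, $g(0)=0$, and the bar denotes entrywise conjugation. Completing the square gives
$$v^*\Pi v=|OC+f_0+\bar g|^2+\rho,\qquad F=\|g\|_2^2+\int\rho. \tag{3}$$
Thus $\rho$ is the error that no controller can remove, and $g$ is the additional error due to causality.

Let $d\mu=\frac2\pi\log\frac1{|z|}\,dA$, where $dA$ is area on $\mathbb D$, so that $\iint|g'|^2d\mu=\|g\|_2^2$. The *score* of plant $i$ is
$$\nu_i=\frac1{(p+1)F}\left(\int\kappa_i\rho+\iint\kappa_i|g'|^2\,d\mu\right). \tag{4}$$
The scores are nonnegative and sum to one.

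**Removal rule.** Start with $I=\{1,\dots,N\}$ and give each plant one unit of credit. Repeat the following steps.

1. Solve $\mathrm{RP}(I)$ and compute the scores (4).
2. Subtract $\tau\nu_i$ from the credit of each $i\in I$, where $\tau\ge0$ is the largest value that leaves all credits nonnegative.
3. Remove from $I$ one plant with zero credit.

Let $C_k$ and $J_k$ be the solution and value of $\mathrm{RP}(I)$ after $k$ removals. For $\eta\in(0,1)$, put
$$L=(p+1)\,\frac{20+5\log(1/\eta)}{\eta}.$$

**Theorem 1:** Consider any $N$ costs of the form (1), and let $k<N$, $q>0$ and $\eta\in(0,1)$. If some controller $C$ satisfies
$$L\sum_{i=1}^N\log^+\frac{\ell_i(C)}q<k+1, \tag{5}$$
then $J_k\le q/(1-\eta)$. In particular, this holds if there is a benchmark (2) and $k\ge\lfloor Lk^*\log R\rfloor$.

*Proof:* see Appendix B.

*Remark 1:* The rule uses none of $q,\eta,R,k^*$. A single run therefore gives the guarantee at every point of the trade-off curve.

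*Remark 2:* If $g=\sum_{j\ge1}g_jz^j$, termwise integration reduces the bracket in (4) to the frequency integral $\int\kappa_i(\rho+\sigma)$, where
$$\sigma(z)=\sum_{j,l\ge1}\frac{\min(j,l)}{\max(j,l)}\,g_l^Tg_j\,z^{j-l}.$$
As in [1], we measure effort by the programs solved and do not analyze bit complexity. The proof tolerates inexact computations. Upper estimates of the scores with sum at most 2 only double $L$. Multipliers with $F\ge(1-\eta)J(I)$ only change the conclusion to $J_k\le q/(1-\eta)^2$.

### A. Comparison with chance-constrained optimization

Now let the plants be drawn independently according to a probability $\Pr$ on $\Delta$, with measurability assumed as usual. Let $J^*(\gamma_0,R)$ be the value of
$$\inf_{C,q}\ q\quad\text{subject to: }\ \Pr\{\ell_\delta(C)>q\}\le\gamma_0,\quad \Pr\{\ell_\delta(C)>Rq\}=0. \tag{6}$$

**Theorem 2:** Let the costs have the form (1). Fix $\gamma,\beta,\eta\in(0,1)$ and $R\ge e$, and put $\gamma_0=\gamma/(4L\log R)$. If
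$$N\ge\max\left\{\frac{48}\gamma\Big(d\log\frac{48}\gamma+\log\frac2\beta\Big),\ \frac3{\gamma_0}\log\frac2\beta\right\},\qquad k=\Big\lfloor\frac{\gamma N}2\Big\rfloor,$$
then, with probability at least $1-\beta$ over the sample,
$$\Pr\{\delta:\ell_\delta(C_k)>J_k\}\le\gamma\qquad\text{and}\qquad J_k\le\frac{J^*(\gamma_0,R)}{1-\eta}.$$

*Proof:* see Appendix C.

*Remark 3:* Suppose that $\ell_\delta(C)\le R\,\ell_{\delta'}(C)$ for all $C,\delta,\delta'$. The second constraint in (6) is then redundant, and $J^*$ is the ordinary chance-constrained optimum over causal controllers of all orders. In Example 1 this holds with $R=1+(1+\sup_\delta\|P_\delta\|_\infty^2)/\varepsilon_0$. The loss in violation level is then proportional to the dynamic range of the problem measured in decibels.

### B. Limits of tractable removal

For large $R$, the factor $L\log R$ is the best possible for the class (1), up to $O(\log(1/\eta))$.

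**Theorem 3:** Fix $p\ge1$, $\eta\in(0,1/2]$ and $R\ge\max\{p^4,\exp(30\eta)\}$. Consider inputs consisting of a rational $q$, an integer $k^*$, and $N$ costs (1), each given as a maximum over finitely many rational matrices. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, whenever a benchmark (2) exists, a set $I$ with
$$J(I)\le\frac q{1-\eta},\qquad N-|I|\le\frac{p\log R}{30\,\eta}\,k^*.$$
Here $J(\emptyset)=0$.

*Proof:* see Appendix D.

*Remark 4:* For general convex costs, the logarithm cannot be achieved. Given an $h$-uniform hypergraph, introduce variables $\alpha_{e,i}$ with $\sum_{i\in e}\alpha_{e,i}=h$ for each edge $e$, and put $\ell_i=\max_{e\ni i}\alpha_{e,i}^2$. The vertices of cost at least 1 always form a vertex cover. Conversely, given a cover of size $k^*$, assign $(h+1)/2$ to one cover vertex of each edge and $1/2$ to the others. This gives (2) with $q=1/4$ and $R=(h+1)^2$. By the theorem of [16] recalled in Appendix D, for $h\ge3$ and $\eta=1/2$ every factor below $\sqrt R-2$ is NP-hard. For fixed $p$, time invariance thus brings an exponential gain.

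*Remark 5:* Theorem 3 uses several 2-norms per plant, and we do not know whether $\log R$ is necessary with only one. Theorems 1 and 2 do not cover a prescribed controller order, or feedback problems in which the error is not affine in the design.

## III. AN ILLUSTRATIVE EXAMPLE

A static problem shows how scores differ from multipliers. Let $p=1$ and $n=0$. Take $k^*\ge2$ plants with gain $G>1$, and many more with gain 1. A constant controller $c$ is optimal, and the two costs are $(Gc-1)^2$ and $(c-1)^2$. No penalty is needed while both groups are present, since $\Pi$ is then positive definite.

The robust solution is $c=2/(G+1)$, with cost $(G-1)^2/(G+1)^2$. Removing the high-gain group brings the cost to zero. No single removal changes the cost, so the greedy criterion gives no guidance.

Stationarity gives the high-gain group a total multiplier of only $1/(G+1)$. For large $G$, the multipliers therefore point almost entirely at the wrong plants.

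Each group, however, contributes one rank-one term to the $2\times2$ matrix $\Pi$. Each therefore has total leverage 1 and total score $1/2$. The groups spend credit at the same rate, and all high-gain plants are gone after at most $2k^*$ removals, whatever $G$ is.

## APPENDIX

### A. The semidefinite program

We use the standard covariance description of linear-quadratic control. Write $Zv=\sum_{t\ge0}s_tz^t$ and $X(C)=\sum_ts_ts_t^T$, so that $\int v^*\Pi_Hv=\operatorname{tr}(HX(C))$. Split $s_t=[c_t;\xi_t]$. Then $\xi_0$ is the first unit vector and $\xi_{t+1}=As_t$, where $A$ deletes the last $p+1$ entries and prepends a zero. Hence $X(C)$ belongs to
$$\mathcal X=\{X\succeq0:\ X_{\xi\xi}=\xi_0\xi_0^T+AXA^T\}.$$
The linear equation determines $X$ from its first $p$ rows, so $\dim\mathcal X\le d-1$.

**Lemma 1:** For every $X\in\mathcal X$ there is a stable rational controller $C_X$ with $X(C_X)\preceq X$.

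*Proof:* Let $K=X_{c\xi}X_{\xi\xi}^\dagger$ and $\Gamma=[K;I]$, and generate $C_X$ by $c_t=K\xi_t$. Then $s_0=\Gamma\xi_0$ and $s_{t+1}=\Gamma As_t$. By the Schur complement,
$$X\succeq\Gamma X_{\xi\xi}\Gamma^T=s_0s_0^T+(\Gamma A)X(\Gamma A)^T.$$
Iteration gives $X\succeq\sum_ts_ts_t^T$. The rational function $C_X$ has square-summable coefficients and is therefore stable. ∎

Since every $H$ is positive definite, $\mathrm{RP}(I)$ is equivalent to
$$\min_{q\in\mathbb R,\ X\in\mathcal X}q\quad\text{subject to: }\max_{H\in\mathcal H_{\delta^{(i)}}}\operatorname{tr}(HX)\le q,\quad i\in I. \tag{7}$$
Its sublevel sets are compact, so the minimum is attained. We break ties lexicographically and return $C_X$. The multipliers of Section II come from the minimax theorem applied to $\operatorname{tr}(HX)$, with $X\in\mathcal X$ and $H$ in the compact convex hull of $\bigcup_{i\in I}\mathcal H_{\delta^{(i)}}$.

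### B. Proof of Theorem 1

Szegő's theorem says that $\inf_f\int e^{-U}|f+\bar z|^2=\exp(-\int U)$, where $f$ ranges over analytic polynomials. We need a lower bound for a general target $\bar g$, in terms of an average of $U$ whose weights depend only on $g$.

**Lemma 2:** Let $f,g$ be $\mathbb C^p$-valued and analytic near $\overline{\mathbb D}$. Let $U$ be harmonic near $\overline{\mathbb D}$ and nonnegative on it. For $\varepsilon\in(0,1)$, put $\Lambda=\log(1/\varepsilon)$ and
$$\phi(x)=1-2x-2(1+\Lambda)(\varepsilon+x).$$
Then
$$\int e^{-U}|f+\bar g|^2\ \ge\ \iint\phi(U)\,|g'|^2\,d\mu .$$

*Proof:* For $x\ge0$, define
$$\omega(x)=1-\frac1{2\Lambda}\log\frac{1+x}{\varepsilon+x},\qquad \psi(x)=\exp\Big(-\int_0^x\frac{ds}{\omega(s)}\Big).$$
We have $1/2\le\omega<1$, so $e^{-2x}\le\psi(x)\le e^{-x}$. Moreover,
$$\omega'=\frac{1-\varepsilon}{2\Lambda(\varepsilon+x)(1+x)}>0,\qquad \psi'=-\frac\psi\omega,\qquad \psi''=\frac{\psi\,(1+\omega')}{\omega^2}.$$

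Let $Y=f+\bar g$, $B=\psi(U)|Y|^2$, $a=|f'|$ and $b=|g'|$. With $\partial=\partial/\partial z$,
$$\partial\bar\partial|Y|^2=a^2+b^2,\qquad \big|\partial|Y|^2\big|\le|Y|(a+b),\qquad \partial\bar\partial\,\psi(U)=\psi''(U)|\partial U|^2.$$
Put $s=|Y||\partial U|/\omega(U)$. The product rule gives, with $\psi$ and $\omega'$ evaluated at $U$,
$$\begin{aligned}\partial\bar\partial B&\ge\psi\,\big[a^2+b^2-2s(a+b)+(1+\omega')s^2\big]\\&=\psi\,\big[(a-s)^2+b^2-2sb+\omega's^2\big]\ \ge\ \Big(\psi-\frac\psi{\omega'}\Big)b^2 .\end{aligned}$$
Now $\psi\ge1-2U$. Also, $e^{-U}(1+U)\le1$ and $\Lambda/(1-\varepsilon)\le1+\Lambda$, so $\psi/\omega'\le2(1+\Lambda)(\varepsilon+U)$. Hence $\partial\bar\partial B\ge\phi(U)b^2$. Green's formula finishes the proof:
$$\int e^{-U}|Y|^2\ge\int B=B(0)+\iint\partial\bar\partial B\,d\mu\ge\iint\phi(U)|g'|^2\,d\mu.\qquad∎$$

**Lemma 3:** Let $C$ be a controller, $q>0$ and $u_i=\log^+(\ell_i(C)/q)$. If $\sum_{i\in I}\nu_iu_i\le1/L$, then $(1-\eta)F\le q$.

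*Proof:* Put $U=\sum_{i\in I}u_i\kappa_i$. Its boundary values are real-analytic, so it is harmonic near $\overline{\mathbb D}$.

At each point of $\mathbb T$, the numbers $a_i=v^*\Pi_iv/v^*\Pi v$ sum to one and satisfy $0\le a_i\le\lambda_{\max}(\Pi^{-1}\Pi_i)\le\kappa_i$. By Jensen's inequality,
$$\sum_ia_ie^{-u_i}\ge\exp\Big(-\sum_ia_iu_i\Big)\ge e^{-U}.$$
Since $e^{-u_i}\int v^*\Pi_iv\le\lambda_ie^{-u_i}\ell_i(C)\le\lambda_iq$, it follows that
$$q\ge\int e^{-U}v^*\Pi v.$$

Insert (3), use $e^{-U}\ge\phi(U)$ on the term $\rho$, and apply Lemma 2 with $f=OC+f_0$. The lemma extends to this $f$ by approximating $C$ in the 2-norm by polynomials, with $U$ held fixed. As $\phi$ is affine, (3) and (4) yield
$$q\ge\int\phi(U)\rho+\iint\phi(U)|g'|^2d\mu=F\,\phi\Big((p+1)\sum_i\nu_iu_i\Big).$$

Choose $\varepsilon=(p+1)/L=\eta/(20+5x)$, where $x=\log(1/\eta)$. Since $\phi$ is decreasing,
$$q\ge F\phi(\varepsilon)=F\,[1-\varepsilon(6+4\Lambda)].$$
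Finally, $4\Lambda=4x+4\log20+4\log(1+x/4)\le12+5x$, so $\varepsilon(6+4\Lambda)\le\eta$. ∎

*Proof of Theorem 1:* Suppose that $J_k>q/(1-\eta)$, and run the rule for $k+1$ removals. Let $\tau_j$ and $\nu_{j,i}$, $j=0,\dots,k$, be the steps and scores, with score zero for plants already removed. Since $J_j\ge J_k$, Lemma 3 gives $\sum_i\nu_{j,i}u_i>1/L$ for every $j$.

The total credit spent is $\sum_j\tau_j$, and it is at least $k+1$. No plant spends more than one unit. Therefore
$$\sum_iu_i\ \ge\ \sum_iu_i\sum_j\tau_j\nu_{j,i}\ \ge\ \frac1L\sum_j\tau_j\ \ge\ \frac{k+1}L,$$
which contradicts (5). Under (2), $\sum_iu_i\le k^*\log R$, which gives the last assertion. ∎

### C. Proof of Theorem 2

The violation bound is [1, Theorem 1] applied to (7), and we recall the argument. By Helly's theorem, the lexicographic solution of (7) is determined by at most $d$ retained constraints. Since $N-k>d$, we may take exactly $d$. This solution violates at most $k$ of the other $N-d$ sampled constraints. For a fixed set of $d$ indices, those other constraints are independent of the solution it determines. A union bound shows that the violation probability of the final solution exceeds $\gamma$ with probability at most
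$$\binom Nd\sum_{i=0}^k\binom{N-d}i\gamma^i(1-\gamma)^{N-d-i}\le\Big(\frac{eN}d\Big)^de^{-\gamma N/24}\le\frac\beta2.$$
The first inequality is Chernoff's bound with $N\ge4d$. The second uses $d\log(eN/d)\le\gamma N/48+d\log(48/\gamma)$. By Lemma 1, $\ell_\delta(C_k)\le J_k$ whenever the constraint of (7) associated with $\delta$ is satisfied.

Next, fix $(C,q)$ feasible for (6). Except with probability $e^{-\gamma_0N/3}\le\beta/2$, at most $2\gamma_0N$ sampled plants have $\ell_i(C)>q$. The left side of (5) is then at most $2\gamma_0NL\log R=\gamma N/2<k+1$, so $J_k\le q/(1-\eta)$. Take feasible values of $q$ decreasing to $J^*$. The events $\{J_k\le q/(1-\eta)\}$ are nested, so the bound passes to the limit. ∎

### D. Proof of Theorem 3

We use [16, Theorem 4.1]: *for every fixed $h\ge3$, minimum vertex cover in $h$-uniform hypergraphs is NP-hard to approximate within any constant factor less than $h-1$.*

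Set $t=\lfloor\log R/(10\eta)\rfloor\ge3$ and $h=pt$. Since $\lfloor x\rfloor\ge3x/4$ for $x\ge3$,
$$\frac{p\log R}{30\eta}\le\frac h2<h-1.$$
Let $\theta=\exp(-4\eta)$ and fix a rational $q\in(\theta,\exp(-2\eta))$. Then $q/(1-\eta)<1$.

Take an $h$-uniform hypergraph with $N$ vertices, none isolated, and edges $e=1,\dots,m$. Label the vertices of $e$ as $i(e,a,j)$, with $1\le a\le t$ and $1\le j\le p$. We may assume that $m$ is large. All asymptotic estimates are for $m\to\infty$, uniformly in the indices.

*Construction.* Let $r=1-m^{-3}$ and $P(z)=z^{2m}+r^{2m}$. The zeros of $P$ are $z_e=r\exp(\mathrm i\pi(2e-1)/(2m))$ and their conjugates. Let
$$K_e(z)=\frac{1-r^2}{|z-z_e|^2}$$
be the Poisson kernel, and let $G_e$ be the arc with arguments in $[\pi(e-1)/m,\pi e/m)$. Then $K_e=O(m^3)$ on $\mathbb T$, and $K_e=O(1/m)$ off $G_e$.

Partition $\mathbb T$ into arcs $A_{e,1},\dots,A_{e,t}$, each of $K_e$-mass $1/t$. Choose trigonometric polynomials $w_{e,a}$, with coefficients in $\mathbb Q+\mathrm i\mathbb Q$, such that
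$$K_e\mathbf 1_{A_{e,a}}\le|w_{e,a}|^2=O(m^3),\qquad\int\big(|w_{e,a}|^2-K_e\mathbf 1_{A_{e,a}}\big)=o(1). \tag{8}$$
To obtain them, multiply $\sqrt{K_e}$ by a piecewise linear cutoff equal to 1 on $A_{e,a}$ and to 0 beyond distance $m^{-4}$ from it. Add $2/m$, and approximate uniformly within $1/m$ by a Fejér mean with rounded coefficients. The Lipschitz constants are polynomial in $m$, and hence so are the degree and the computing time.

Let $D=m^{10}$. For $C=(C^1,\dots,C^p)$, define
$$S=1-PC^p,\qquad T_j=C^j\ \ (j<p),\qquad T_p=z^DS-\sum_{j<p}C^j .$$
The plants are the vertices, with costs
$$\ell_i=\max_{i(e,a,j)=i}\ell_{e,a,j}+m^{-7}\|v\|_2^2,\qquad \ell_{e,a,j}=p^2t\,\|w_{e,a}T_j\|_2^2.$$
Multiplying $w_{e,a}$ by a power of $z$ does not change these costs. They are therefore of the form (1), with rational data of polynomial size.

*A low cost gives a cover.* Every controller has $S(z_e)=1$, and $|S|^2\le p\sum_j|T_j|^2$ on $\mathbb T$. Hence
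$$1\le\int|S|^2K_e\le p\sum_{a,j}\|w_{e,a}T_j\|_2^2=\frac1h\sum_{a,j}\ell_{e,a,j}.$$
Every edge thus has a vertex of cost at least 1. If $J(I)<1$, the complement of $I$ is a vertex cover.

*A cover gives a benchmark.* Take a cover of size $k^*$, and choose $(a_e,j_e)$ so that $i(e,a_e,j_e)$ belongs to it. Let $E_e=A_{e,a_e}\cap G_e$, and let $E$ be the union of the $E_e$ and their conjugates. Let $\Phi$ be the outer function with $\Phi(0)>0$ and
$$|\Phi|^2=\theta\sqrt R\ \text{ on }E,\qquad|\Phi|^2=\theta\ \text{ on }\mathbb T\setminus E.$$
It has real coefficients, and
$$\log|\Phi(z_e)|^2\ge-4\eta+\Big(\frac1t-o(1)\Big)\frac{\log R}2\ge\frac\eta2.$$

Consider the Pick matrix
$$\left[\frac{1-\big(\Phi(x)\overline{\Phi(x')}\big)^{-1}}{1-x\overline{x'}}\right]_{x,x'},$$
indexed by the $2m$ zeros of $P$. Its diagonal entries are $\Omega(m^3)$ and its other entries are $O(m)$, so it is positive definite. By Pick's theorem [15], there is an analytic $\Psi$ with $|\Psi|\le1$ in $\mathbb D$ and $\Psi=1/\Phi$ at these zeros. Averaging $\Psi(z)$ with $\overline{\Psi(\bar z)}$ makes its coefficients real.

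Put $S=\Phi\Psi$ and $C^p=(1-S)/P$. Then $C^p$ is analytic, and $\|C^p\|_\infty=O(m^3)$ because $|P|\ge m^{-3}$ on $\mathbb T$.

Define $\chi_j=1/p$ off $E$. On $E_e$ and its conjugate, let $\chi_j=1$ if $j=j_e$ and $\chi_j=0$ otherwise. The degree-$D$ Fejér means $\tilde\chi_j$ have real coefficients, take values in $[0,1]$, and sum to one. Since $\chi_j$ has $O(m)$ jumps,
$$\|\tilde\chi_j-\chi_j\|_1=O(m/\sqrt D)=O(m^{-4}).$$
Set $C^j=z^D\tilde\chi_jS$ for $j<p$. These functions are causal, and $T_j=z^D\tilde\chi_jS$ holds for every $j\le p$. By (8) and $|S|\le|\Phi|$,
$$\ell_{e,a,j}\le p^2t\int\mathbf 1_{A_{e,a}\cap G_e}\,\chi_j^2\,|\Phi|^2K_e+o(1).$$
For $(a,j)\ne(a_e,j_e)$, this is at most $\theta+o(1)$. For $(a,j)=(a_e,j_e)$, it is at most $p^2\theta\sqrt R+o(1)\le R\theta+o(1)$. The penalty is $O(1/m)$ and $\theta<q$. Thus every vertex outside the cover has cost at most $q$, and every vertex has cost at most $Rq$. This is (2).

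Suppose that the algorithm in the theorem exists. Run it for $k^*=1,\dots,N$ and keep the smallest removed set that is a cover. This approximates minimum vertex cover within $h/2$, so $\mathrm P=\mathrm{NP}$. ∎

### E. The $H_\infty$ cost

Fix an integer $n_0\ge1$ and $\zeta\in(0,1)$, and put $r=\exp(\zeta/(2n_0))$ and $m=\lceil(n_0/\zeta)\log(1/\zeta)\rceil$. In Example 2, let $C$ now list the entries of $Q(rz)$. Write $E=T_{1,\delta}-T_{2,\delta}QT_{3,\delta}$ and
$$\tilde\ell_\delta(C)=\max_w\int|E(rz)w(z)|^2,$$
where $w$ ranges over complex vector polynomials of degree at most $m$ with $\|w\|_2=1$. This is the largest eigenvalue of a matrix that depends linearly on $X(C)$. With a control penalty added, it is of the form (1).

**Lemma 4:** For every controller, $(1-\zeta)\|E\|_\infty^2\le\tilde\ell_\delta(C)$. If $E$ is a polynomial of degree at most $n_0$, then also $\tilde\ell_\delta(C)\le e^\zeta\|E\|_\infty^2$.

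*Proof:* Take $|y|=1/r$ and a unit vector $x$. Let $w$ be the normalization of $x\sum_{j=0}^m(\bar yz)^j$. The Hardy space inequality $\|G\|_2^2\ge(1-|y|^2)|G(y)|^2$, applied to $G(z)=E(rz)w(z)$, gives
$$\tilde\ell_\delta(C)\ge(1-r^{-2m-2})|E(ry)x|^2\ge(1-\zeta)|E(ry)x|^2.$$
Maximizing over $x$ and $y$ proves the first claim. For the second, the maximum principle applied to $z^{n_0}E(1/z)$ gives $\|E(rz)\|\le r^{n_0}\|E\|_\infty$ on $\mathbb T$, and $r^{2n_0}=e^\zeta$. ∎

Theorems 1 and 2 therefore apply to $H_\infty$ design, against benchmarks whose errors have degree at most $n_0$. The price is a further cost factor $e^\zeta/(1-\zeta)$ and the control penalty of the benchmark.

## REFERENCES

[1] M. C. Campi and S. Garatti, "Modulating robustness in robust control: making it easy through randomization," *Proc. 46th IEEE CDC*, 2007.

[2] M. C. Campi and S. Garatti, "A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality," *J. Optim. Theory Appl.*, vol. 148, 2011.

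[3] G. C. Calafiore, "Random convex programs," *SIAM J. Optim.*, vol. 20, 2010.

[4] J. Matoušek, "On geometric optimization with few violated constraints," *Discrete Comput. Geom.*, vol. 14, 1995.

[5] L. Romao, A. Papachristodoulou and K. Margellos, "On the exact feasibility of convex scenario programs with discarded constraints," arXiv:2003.13433.

[6] A. Nemirovski and A. Shapiro, "Convex approximations of chance constrained programs," *SIAM J. Optim.*, vol. 17, 2006.

[7] N. Jiang and W. Xie, "ALSO-X and ALSO-X+: better convex approximations for chance constrained programs," arXiv:2012.04763.

[8] N. Jiang and R. Chen, "Tightening CVaR approximations via scenario-wise scaling for chance-constrained programming," arXiv:2603.27957.

[9] W. Xie and S. Ahmed, "Bicriteria approximation of chance-constrained covering problems," *Oper. Res.*, vol. 68, 2020.

[10] R. Bar-Yehuda and S. Even, "A linear-time approximation algorithm for the weighted vertex cover problem," *J. Algorithms*, vol. 2, 1981.

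[11] D. C. Hoaglin and R. E. Welsch, "The hat matrix in regression and ANOVA," *Amer. Statist.*, vol. 32, 1978.

[12] I. Diakonikolas, G. Kamath, D. Kane, J. Li, J. Steinhardt and A. Stewart, "Sever: a robust meta-algorithm for stochastic optimization," *Proc. ICML*, 2019.

[13] M. Sternad and A. Ahlén, "Robust filtering and feedforward control based on probabilistic descriptions of model errors," *Automatica*, vol. 29, 1993.

[14] S. Treil and B. D. Wick, "The matrix-valued $H^p$ corona problem in the disk and polydisk," *J. Funct. Anal.*, vol. 226, 2005.

[15] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.

[16] I. Dinur, V. Guruswami, S. Khot and O. Regev, "A new multilayered PCP and the hardness of hypergraph vertex cover," *SIAM J. Comput.*, vol. 34, 2005; numbering as in arXiv:cs/0304026.
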